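# Exact convergence rates for jump–diffusion sampling on orthogonal groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of targets in an image is unknown, their orientations form a point of $\mathcal X=\bigcup_{k\ge0}\mathrm{SO}(3)^k$. Srivastava, Grenander, Jensen and Miller constructed a jump–diffusion process on $\mathcal X$ and proved that it converges to the posterior, leaving the rate open. We determine the rate for their Metropolis intensities and their additive Gaussian imaging model. We assume one smooth template and a class of priors that includes Poisson and geometric numbers of independent targets. From every initial state, the total variation error is at most $\exp\{-(\sigma^2/2R^2-o(1))\log^2t\}$, where $\sigma$ is the noise level and $R$ is the largest norm of the image of one target. Neither the order $\log^2t$ nor the factor $1/2$ can be improved. For a residual set of templates the rate is exactly of this form, with $R$ replaced by an explicit geometric depth. Zero depth means faster decay than any rate of this form. A central limit theorem for averages of bounded functions follows.

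*MSC:* primary 60J60; 60J76; secondary 65C05

*Keywords:* Jump–diffusion processes; Pose estimation; Trans-dimensional MCMC; Weak Poincaré inequality; Metastability

## 1. Introduction

A Bayesian system for target recognition has to infer how many objects a scene contains and how each is oriented. Its posterior $\mu$ therefore lives on a union of groups of different dimensions, and its estimates are computed by simulation. Grenander and Miller (1994) proposed to simulate with a Markov process $X(t)$ that diffuses within a subspace and jumps between subspaces. Srivastava et al. (2002) carried out this construction on $\mathcal X=\bigcup_k\mathrm{SO}(3)^k$. Their main result (Theorem 5, Lemma 2 and Corollary 1 of that paper) is that path averages converge to posterior expectations, and that

$$\delta_s(t)=\sup_F\big|\Pr\{X(t)\in F\mid X(0)=s\}-\mu(F)\big|\longrightarrow0 .$$

They leave the speed of convergence open, so the result gives no control on the simulation error.

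We answer this question for the imaging model and the jump intensities of that paper. Let $v(x)\in\mathbb R^d$ be the noiseless image of a target at orientation $x$, and let $R=\max|v|$. Assume that $v$ is smooth and common to all targets, that images add, that the noise is Gaussian with variance $\sigma^2$, and that the prior satisfies (A1) and (A2) of Section 2. The following then hold for every observed image and every initial state $s$.

1. For every template $v$,
$$\limsup_{t\to\infty}\frac{\log\delta_s(t)}{\log^2t}\le-\frac{\sigma^2}{2R^2}.\tag{1}$$
The constant does not involve the data, the prior or the number of pixels (Theorem 1).

2. For all templates in a residual subset of $C^\infty(\mathrm{SO}(3),\mathbb R^d)$,
$$\lim_{t\to\infty}\frac{\log\delta_s(t)}{\log^2t}=-\frac{\sigma^2}{2D^2},\tag{2}$$
where $D\in[0,R]$ is a depth defined from $v$ alone. The right side is $-\infty$ if $D=0$ (Theorem 4).

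3. There are explicit templates satisfying (2) with $D/R$ arbitrarily close to one. Thus (1) is optimal, and the sampler need not be geometrically ergodic (Section 6).

Informally, the reason for this rate is that only the last target can be deleted. In a scene whose residual image has norm $r$, the later targets can protect the earlier ones, and an escape by diffusion can take time $e^{Dr/\sigma^2}$. Such scenes have posterior probability about $e^{-r^2/2\sigma^2}$. Eliminating $r$ gives (2). The main work is to show that there is no worse obstruction.

Earlier results on trans-dimensional samplers, including the reversible jump chains of Green (1995), mostly concern recurrence or sufficient conditions for geometric convergence; see Geyer and Møller (1994) and Roberts and Rosenthal (2006). The closest are the following two. Qin (2023) derives geometric ergodicity from that of the within-model moves when there are finitely many models. His bound for countably many models needs uniform within-model gaps and a gap for the chain of models. Lavancier et al. (2025) obtain geometric convergence of birth–death–move processes by coupling with a birth–death process on the integers, following Preston (1975). By item 3, no criterion for geometric convergence can cover the present model in general. Recently Li et al. (2026) verified invariance for a Langevin process with the same type of append and remove moves.

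Several of our tools are borrowed. We pass from functional inequalities to rates through the weak Poincaré inequalities of Röckner and Wang (2001). Andrieu et al. (2022) used such inequalities to obtain upper bounds of a similar shape for pseudo-marginal chains with log-normal weights. Our comparison of Dirichlet forms is in the spirit of the path method of Diaconis and Stroock (1991). The depth of a single well is the notion familiar from simulated annealing (Hajek, 1988; Holley et al., 1989). The rounding step in Appendix B is the linear-algebraic device of Beck and Fiala (1981) and Bárány and Grinberg (1981).

Section 2 specifies the model, the process and the depth. Section 3 shows how the diffusion allows any target to be removed. Section 4 proves the upper bounds, and Section 5 the lower bounds and (2). Section 6 gives examples. Two technical lemmas are proved in the appendices.

## 2. Bayesian model and sampling process

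Let $G=\mathrm{SO}(3)$ carry a bi-invariant metric. Let $\gamma$ be a probability measure on $G$ with a smooth positive density, for instance the Haar measure. Put $\mathcal X_k=G^k$, with $\mathcal X_0=\{\emptyset\}$, and let $\Delta_\gamma$ be the weighted Laplacian on $\mathcal X_k$ that is symmetric for $\gamma^k$. For $s\in\mathcal X_k$ we write $k(s)=k$. The scene $[s,x]$ is $s$ with $x$ appended, and $\tilde s$ is $s$ without its last component.

A *template* is a smooth map $v:G\to\mathbb R^d$ that is not identically zero. Given an observed image $y\in\mathbb R^d$, the residual and the likelihood energy are

$$w(s)=\sum_{i=1}^{k(s)}v(s_i)-y,\qquad E(s)=\frac{|w(s)|^2}{2\sigma^2}.$$

The prior is a probability measure given on $\mathcal X_k$ by $\nu(ds)=p_ke^{-\Psi(s)}\gamma^k(ds)$, with $p_k>0$ and $\Psi$ smooth. Set $b_k=p_{k+1}/p_k$. **Throughout the paper** we assume, for some $B,\ell\ge0$ and $c,C>0$:

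**(A1)** $\Psi$ changes by at most $B$ when one component is replaced or the last one is deleted, and $|\Delta_\gamma\Psi|\le Ck^2$ on $\mathcal X_k$.

**(A2)** $b_k\ge c(k+1)^{-\ell}$ and $\limsup_k b_k<e^{-2B}$.

These conditions hold for independent orientations ($\Psi=0$) with a Poisson, geometric or negative binomial number of targets. With a Poisson number, they also hold when the orientations form a Markov chain with a smooth positive transition density.

The posterior is $\mu=Z^{-1}e^{-E}\nu$. The birth and death intensities at $s\in\mathcal X_k$ are

$$q_b(s,x)=b_ke^{\Psi(s)-\Psi([s,x])}e^{-[E([s,x])-E(s)]_+},\qquad q_d(s)=e^{-[E(\tilde s)-E(s)]_+},$$

with $q_d(\emptyset)=0$. The generator of $X(t)$ is

$$Af(s)=\Delta_\gamma f-\nabla(E+\Psi)\cdot\nabla f+\int q_b(s,x)\big(f([s,x])-f(s)\big)\gamma(dx)+q_d(s)\big(f(\tilde s)-f(s)\big).$$

This is the generator given by Eqs. (11), (14) and (21) of Srivastava et al. (2002), up to a common constant factor in the two intensities, which affects none of our results. It is realized as follows.

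**Algorithm 1.** Run a Poisson clock of rate $\Lambda=1+e^B\sup_k b_k$.

1. Between rings, follow the diffusion generated by $\Delta_\gamma-\nabla(E+\Psi)\cdot\nabla$.
2. At a ring, move from $s$ to $[s,x]$ with probability $q_b(s,x)\gamma(dx)/\Lambda$, move to $\tilde s$ with probability $q_d(s)/\Lambda$, and otherwise stay.

The algorithm printed in that paper differs from its generator in some details. In particular, it omits the option of staying. We follow the generator, which is the object of their ergodic theorem.

The intensities satisfy

$$\mu(ds)\,q_b(s,x)\,\gamma(dx)=q_d([s,x])\,\mu(d[s,x]).\tag{3}$$

The jump part is therefore a bounded symmetric perturbation of the diffusion. Hence the transition semigroup $P_t$ is self-adjoint on $L^2(\mu)$, with Dirichlet form

$$\mathcal E(f)=\sum_{k\ge1}\mathcal E_k(f),\qquad \mathcal E_k(f)=\int_{\mathcal X_k}\Big(|\nabla f|^2+q_d(s)\big(f(s)-f(\tilde s)\big)^2\Big)\mu(ds).$$

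Its domain consists of the $f\in L^2(\mu)$ that are $H^1$ on each subspace and have $\mathcal E(f)<\infty$. Inequalities involving $\mathcal E$ are stated for bounded $f$ in this domain.

We now define the depth. For a unit vector $u\in\mathbb R^d$ put $\varphi_u(x)=\langle u,v(x)\rangle$.

**Definition.** Let $h>0$. A point $a\in G$ is *$h$-stable for $u$* if no path in $\{\varphi_u<\varphi_u(a)+h\}$ joins $a$ to a point where $\varphi_u<\varphi_u(a)$. A unit vector $u$ is an *$h$-trap* if

$$\min_G\varphi_u=0\qquad\text{and}\qquad u=\sum_i\alpha_iv(a_i)$$

for finitely many $\alpha_i\ge0$ and points $a_i$ that are $h$-stable for $u$. The *depth* $D=D(v)$ is the supremum of the $h$ for which an $h$-trap exists, and $D=0$ if there is none.

In a trap $\sum\alpha_i\varphi_u(a_i)=1$, so some $a_i$ has $\varphi_u(a_i)>0=\min\varphi_u$. As $G$ is connected, this gives $D\le R$.

Call $v$ *exterior* if $0\notin\operatorname{conv}v(G)$. Call it *interior* if $0$ lies in the relative interior of $\operatorname{conv}v(G)$. An interior template has $\min\varphi_u<0$ for every unit $u$ in the span of $v(G)$, so its depth is zero.

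In all proofs we take $\sigma=1$, by dividing $v$ and $y$, and hence $R$ and $D$, by $\sigma$. Positive constants $c,C$ may depend on the model and on choices fixed earlier in a proof. They never depend on $f,t,r,K$, and dependence on $k$ or $s$ is shown by a subscript.

We use three standard facts about $G$. Balls of radius $\rho\le1$ have $\gamma$-measure at least $c\rho^3$. The heat kernel of $\Delta_\gamma$ is at most $Ct^{-3/2}$ for $t\le1$. Finally, if $O=G$ or $O$ is a connected open set with smooth boundary, then

$$\iint_{O\times O}(g(x)-g(x'))^2\gamma(dx)\gamma(dx')\le C_O\int_O|\nabla g|^2d\gamma.\tag{4}$$

The following lemma, proved in Appendix A, allows us to treat every initial state.

**Lemma 1.** *For each $s\in\mathcal X$, the measure $P_1(s,\cdot)$ has a bounded density $g_s$ with respect to $\mu$, and $\sup_{\mathcal X_j}g_s\to0$ as $j\to\infty$.*

## 3. Diffusions on a subspace $\mathrm{SO}(3)^k$

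A jump can remove only the last target, but the diffusion can first exchange that target with any other. We estimate the price of doing so.

For $s\in\mathcal X_k$ and $i\le k$, let $\Theta_is\in\mathcal X_{k-1}$ be obtained by overwriting $s_i$ with $s_k$ and then dropping the last component. The effect is to delete the target $s_i$. The map $\Theta_i$ sends $\gamma^k$ to $\gamma^{k-1}$ and changes $\Psi$ by at most $2B$. Therefore

$$(\Theta_i)_*\big(\nu|_{\mathcal X_k}\big)\le e^{2B}b_{k-1}\,\nu|_{\mathcal X_{k-1}}.\tag{5}$$

By (A2) we can fix $\theta\in(0,1)$ with $e^{2B}b_k\le\theta$ for all large $k$. In particular $\nu(\mathcal X_k)\le C\theta^k$.

**Lemma 2.** *For $1\le i\le k$ and $r\ge0$,*

$$\int_{\mathcal X_k\cap\{|w|\le r\}}e^{-\max\{E(s),E(\Theta_is)\}}\big(f(s)-f(\Theta_is)\big)^2\nu(ds)\le C(1+r)^6e^{Rr}\mathcal E_k(f).$$

**Proof.** For $i=k$ the integral is bounded by $Z$ times the jump term of $\mathcal E_k$. Let $i<k$, and let $s^*$ be $s$ with components $i$ and $k$ exchanged. Then $\Theta_is=\Theta_ks^*$, $E(s^*)=E(s)$ and $|\Psi(s^*)-\Psi(s)|\le2B$. So the difference $f(s^*)-f(\Theta_is)$ contributes at most $C\mathcal E_k(f)$, and it remains to treat $f(s)-f(s^*)$.

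Freeze the other $k-2$ components and let $w_0$ be their residual. We may assume $|w_0|\le r+2R$. As the two free components vary, $p_ke^{-\Psi}$ changes by a factor of at most $e^{2B}$, so it may be treated as constant on both sides. Put $E_0=|w_0|^2/2$ and $\varphi=\langle w_0,v\rangle$. Write $F(x_1,x_2)$ for $f(s)$ when $s_i=x_1$ and $s_k=x_2$. Then

$$E(s)\le E_0+\varphi(x_1)+\varphi(x_2)+2R^2,\qquad E(\Theta_is)\ge E_0+\varphi(x_2).\tag{6}$$

Let $z=\int e^{-\varphi}d\gamma$ and $\pi=z^{-1}e^{-\varphi}\gamma$. The function $\varphi$ is $C(1+r)$-Lipschitz. Integrating over a ball of radius $1/(1+r)$ about its minimizer gives $\pi\le C(1+r)^3\gamma$.

By (6), the integral to be estimated is at most

$$ze^{-E_0}\,\mathbb E\big(F(x_1,x_2)-F(x_2,x_1)\big)^2,$$

where $x_1\sim\gamma$ and $x_2\sim\pi$ are independent. Take further independent points $x_3,x_4\sim\pi$ and follow the path

$$(x_1,x_2)\to(x_3,x_2)\to(x_3,x_4)\to(x_2,x_4)\to(x_2,x_1).$$

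In each step one coordinate is fixed and has law $\pi$. The other takes two values that are independent of it and of each other, with laws bounded by $C(1+r)^3\gamma$. By (4), a step in the first coordinate contributes at most

$$C(1+r)^6\iint|\nabla_1F(x,x')|^2e^{-E_0-\varphi(x')}\gamma(dx)\gamma(dx').$$

Since $\varphi(x)\le R(r+2R)$, (6) shows that $e^{-E_0-\varphi(x')}\le Ce^{Rr}e^{-E}$ at $(x,x')$. Steps in the second coordinate are symmetric. Integrating over the frozen components finishes the proof. $\square$

## 4. Jump–diffusion process on $\mathcal X$: upper bounds

Our plan is to assign to every large scene a random move that contracts the posterior, and to bound the cost of that move by $\mathcal E$. These moves serve only in the analysis; the process is unchanged.

**Lemma 3.** *Let $T$ be a probability kernel from $\{k>k_0\}$ to $\mathcal X$ such that*

$$\int_{\{k>k_0\}}\mu(ds)\,T(s,\cdot)\le\tfrac14\mu.\tag{7}$$

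*Suppose that $\Omega\subset\mathcal X$ and $M\ge0$ satisfy, for all $f$,*

$$\int_{\Omega\cap\{k>k_0\}}\mu(ds)\int T(s,ds')\big(f(s)-f(s')\big)^2\le M\mathcal E(f).\tag{8}$$

*Then, with constants independent of $\Omega$ and $M$, the function $\xi(t)=e^{-ct/(1+M)}+\mu(\Omega^c)$ satisfies*

$$\operatorname{Var}_\mu(P_tf)\le C\xi(t)\operatorname{osc}(f)^2\quad\text{for all bounded }f,\qquad \delta_s(2t+1)\le C_s\xi(t).$$

We call the left sides of (7) and (8) the *image* and the *cost* of $T$.

**Proof.** Subtract a constant so that $f(\emptyset)=0$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. On each subspace $E$ is bounded, so

$$\|f1_{\mathcal X_k}\|^2\le C_k\big(\mathcal E_k(f)+\|f1_{\mathcal X_{k-1}}\|^2\big).$$

Hence $\|f1_{\{k\le k_0\}}\|^2\le C\mathcal E(f)$. On $\Omega'=\Omega\cap\{k>k_0\}$ write $f=(f-Tf)+Tf$. Jensen's inequality, (7) and (8) give

$$\|f1_{\Omega'}\|\le\sqrt{M\mathcal E(f)}+\tfrac12\|f\|.$$

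On $\Omega^c$ use $|f|\le\operatorname{osc}(f)$. Adding the three bounds and absorbing $\frac12\|f\|$ yields

$$\operatorname{Var}_\mu f\le C(1+M)\mathcal E(f)+C\mu(\Omega^c)\operatorname{osc}(f)^2.$$

Apply this to $P_tf$. Since $\frac d{dt}\operatorname{Var}_\mu(P_tf)=-2\mathcal E(P_tf)$ and $\operatorname{osc}(P_tf)\le\operatorname{osc}(f)$, Gronwall's lemma gives the first claim. The second follows from Lemma 1, the Cauchy–Schwarz inequality and the identity

$$P_{2t+1}f(s)-\mu(f)=\operatorname{Cov}_\mu(P_tg_s,P_tf).\qquad\square$$

The first move is a birth. Put $\lambda(s)=-\min_x\langle w(s),v(x)\rangle$, and suppose that $s\in\mathcal X_k$ has $\lambda(s)\ge\max\{1,R^2\}$. Let

$$W(s)=\{x:\langle w(s),v(x)\rangle\le-\lambda(s)/2\},$$

and let $T_b$ append a point $x$ drawn from $\gamma$ conditioned on $W(s)$. This set contains a ball of radius $c\lambda(s)/|w(s)|$. For $x\in W(s)$ we have

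$$E([s,x])-E(s)\le(R^2-\lambda(s))/2\le0,$$

and so $q_b(s,x)\ge e^{-B}b_k$. By (3), on $\{x\in W(s)\}$,

$$\mu(ds)T_b(s,dx)\le\Gamma(s)\,q_d([s,x])\,\mu(d[s,x]),\qquad q_d([s,x])\le Ce^{-\lambda(s)/2},\tag{9}$$

where $\Gamma(s)=Cb_k^{-1}(|w(s)|/\lambda(s))^3$. Thus, on any subset of $\mathcal X_k$ where it is used, $T_b$ has image at most $C\sup(\Gamma e^{-\lambda/2})\,\mu|_{\mathcal X_{k+1}}$ and cost at most $(\sup\Gamma)\,\mathcal E_{k+1}(f)$.

The second move deletes a block of targets. Write $s\setminus J$ for the scene without the targets indexed by $J$. The next lemma, proved in Appendix B, bounds the average likelihood ratio for deleting $m$ targets below by $e^{-o(m)}$, uniformly over all sufficiently large scenes.

**Lemma 4.** *Let $N\ge2$ be an integer, $m=N^3$ and $k\ge N^4$. For every $s\in\mathcal X_k$,*

$$z(s):=\binom km^{-1}\sum_{|J|=m}e^{E(s)-E(s\setminus J)}\ \ge\ z_N:=\exp\Big\{-N^2\log N-\tfrac12(d+1)R^2N^2-\tfrac12|y|^2\Big\}.$$

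**Theorem 1.** *Assume (A1) and (A2), and let $s\in\mathcal X$.*

1. *Every template satisfies (1).*
2. *If $v$ is interior, then $\delta_s(t)\le C_s\exp(-ct^\beta)$ for some $\beta>0$. If also $\inf_kb_k>0$, one may take $\beta=1$.*

**Proof.** Since $\log z_N=o(N^3)$, we can fix $N$ with $\theta^m/z_N\le1/8$. Let $L_k=2(\ell+4)\log k$, and take $k_0$ large.

*Births.* If $s\in\mathcal X_k$ and $\lambda(s)\ge L_k$, let $T=T_b$. As $|w|\le Ck$, we have $\Gamma\le Ck^{\ell+3}$ and $\Gamma e^{-\lambda/2}\le C/k$. For large $k_0$ these moves have total image at most $\mu/8$. Their cost on $\mathcal X_k$ is at most $Ck^{\ell+3}\mathcal E_{k+1}(f)$.

*Deletions.* Suppose $\lambda(s)<L_k$. Let $I_k$ be the set of sequences $\mathbf i=(i_1,\dots,i_m)$ with $1\le i_j\le k-j+1$. Put $s^0=s$ and $s^j=\Theta_{i_j}s^{j-1}$. A uniform $\mathbf i$ deletes a uniform $m$-subset of the targets, so

$$T(s,\mathbf i)=\frac{e^{E(s)-E(s^m)}}{|I_k|\,z(s)}$$

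is a probability on $I_k$. Let $T$ move $s$ to $s^m$ with this probability. By Lemma 4,

$$\mu(ds)T(s,\mathbf i)\le\frac{e^{-E(s^m)}\,\nu(ds)}{Z\,|I_k|\,z_N}.$$

Applying (5) $m$ times, the image from $\mathcal X_k$ is at most $(\theta^m/z_N)\mu|_{\mathcal X_{k-m}}$. The deletions therefore have total image at most $\mu/8$, and (7) holds.

To bound their cost, note that $\lambda(s)<L_k$ implies, for $0\le j\le m$,

$$E(s^j)\le E(s)+mL_k+\tfrac12m^2R^2,\qquad |w(s^j)|\le|w(s)|+mR.$$

In particular $e^{-E(s)}\le Ce^{mL_k}e^{-\max\{E(s^{j-1}),E(s^j)\}}$. Now use

$$(f(s)-f(s^m))^2\le m\sum_{j=1}^m\big(f(s^{j-1})-f(s^j)\big)^2.$$

In the $j$th term, change variables from $s$ to $s^{j-1}$ by (5), and apply Lemma 2. If $\omega_k$ is an upper bound for $|I_k|T(s,\mathbf i)$, the deletions on $\mathcal X_k\cap\{|w|\le r\}$ cost at most

$$C\omega_ke^{mL_k}(1+r)^6e^{Rr}\sum_{j=0}^{m-1}\mathcal E_{k-j}(f).\tag{10}$$

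*Part 1.* We may take $\omega_k=k^m$. Let $\Omega=\{k\le K,\ |w|\le r\}$. Summing over $k$ gives (8), and for some constant $\kappa>0$,

$$M=CK^\kappa(1+r)^6e^{Rr},\qquad \mu(\Omega^c)\le C\big(\theta^K+e^{-r^2/2}\big).\tag{11}$$

Choose $K=\log^3t$ and $r=(1-\varepsilon)(\log t)/R$. Then $M=t^{1-\varepsilon+o(1)}$, and for large $t$,

$$\xi(t)\le C\exp\Big\{-\frac{(1-\varepsilon)^2\log^2t}{2R^2}\Big\}.\tag{12}$$

Apply Lemma 3 and let $\varepsilon\to0$.

*Part 2.* Here $\operatorname{conv}v(G)$ contains a neighbourhood of $0$ in the span of $v(G)$. The component of $w$ orthogonal to that span is constant. Hence $\lambda\ge0$ and $|w|\le C(1+\lambda)$.

For births this gives $\Gamma\le C/b_k$. For deletions it gives $|w|\le r_k:=C(1+L_k)$. Since $E(s)-E(s^m)\le mR|w(s)|$, we may take $r=r_k$ and $\omega_k=e^{mRr_k}/z_N$ in (10). The coefficient in (10) is then at most $e^{C(1+L_k)}$. So (8) holds on $\Omega=\{k\le K\}$ with $M=CK^\kappa$ for some $\kappa>0$. Take $K=t^{1/(1+\kappa)}$ in Lemma 3.

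If $\inf b_k>0$, then $\Gamma$ is bounded, and the construction works with $L_k$ equal to a sufficiently large constant. In that case (8) holds with $\Omega=\mathcal X$ and $M<\infty$. $\square$

**Corollary 1.** *Assume (A1) and (A2). For every template, every initial state and every bounded measurable $f$, the average $\bar f_t=t^{-1}\int_0^tf(X(\tau))\,d\tau$ has mean squared error $O(1/t)$. Moreover $\sqrt t\,(\bar f_t-\mu(f))$ converges in law to a centred, possibly degenerate, normal variable.*

**Proof.** Let $\mu(f)=0$. By Lemma 3 and (12), $\int_0^\infty\|P_tf\|\,dt<\infty$. This gives the error bound for the stationary process, and Lemma 1 transfers it to any initial state.

It also shows that $f=-A\int_0^\infty P_tf\,dt$ lies in the range of the $L^2(\mu)$ generator. For such $f$, the central limit theorem holds for any stationary ergodic Markov process. It holds from every initial state when the transition probabilities converge to $\mu$ in total variation (Bhattacharya, 1982, Theorems 2.1 and 2.6). $\square$

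For exterior templates, $R$ can be replaced by the depth.

**Theorem 2.** *Assume (A1) and (A2). If $v$ is exterior, then for every $s$,*

$$\limsup_{t\to\infty}\frac{\log\delta_s(t)}{\log^2t}\le-\frac{\sigma^2}{2D^2}.$$

**Proof.** There is a unit vector $e$ with $\langle e,v\rangle\ge c_0>0$ on $G$. Hence $|w|\ge c_0k-|y|$ on $\mathcal X_k$. Fix $h>D$.

Suppose $a$ is not $h$-stable for $u$, and take a path showing this. Choose a regular value of $\varphi_u$ strictly between its maximum on the path and $\varphi_u(a)+h$. Let $O$ be the component of the corresponding strict sublevel set that contains the path; it satisfies (4). Let $W\subset O$ be a small ball about the endpoint. There are $\eta>0$ and an open neighbourhood $\mathcal N$ of $(u,a)$ such that all $(u',a')\in\mathcal N$ satisfy

$$a'\in O,\qquad\sup_O\varphi_{u'}\le\varphi_{u'}(a')+h,\qquad\sup_W\varphi_{u'}\le\varphi_{u'}(a')-\eta.\tag{13}$$

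Cover the pairs that are not $h$-stable by countably many such neighbourhoods $\mathcal N_j$, with data $O_j,W_j,\eta_j$.

We claim that there is an $n$ such that every $s$ with $k=k(s)>n$ satisfies one of the following, where $u=w(s)/|w(s)|$:

(a) $\min\varphi_u\le-1/n$;

(b) $\varphi_u(s_k)\ge1/n$;

(c) $(u,s_i)\in\mathcal N_j$ for some $i\le k$ and $j\le n$.

If not, choose a counterexample for each large $n$. Along a subsequence, the directions converge to some $u$, and the empirical measures of the components converge weakly to some $\rho$. Then $w/k\to\int v\,d\rho\ne0$. By Carathéodory's theorem, $u$ is a nonnegative combination of finitely many $v(a_i)$ with $a_i\in\operatorname{supp}\rho$.

The failure of (a) and (b) gives $\min\varphi_u=0$. Each $a_i$ is a limit of components of the counterexamples, and the $\mathcal N_j$ are open. So the failure of (c) shows that $(u,a_i)$ lies in no $\mathcal N_j$. Thus $u$ is an $h$-trap, which contradicts $h>D$ and proves the claim.

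Fix this $n$, take $k_0$ large, and define $T$ by the first alternative that applies.

In case (a) use $T_b$. Here $\lambda\ge|w|/n\ge ck$ and $\Gamma\le Ck^\ell$. By (9), the image from $\mathcal X_k$ is at most $Ck^\ell e^{-ck}\mu|_{\mathcal X_{k+1}}$, and the cost is at most $Ck^\ell\mathcal E_{k+1}(f)$.

In case (b) move to $\tilde s$. The energy falls by at least $|w|/n-R^2/2\ge ck$. So the image is at most $Ce^{-ck}\mu|_{\mathcal X_{k-1}}$. Also $q_d(s)=1$, so the cost is at most $\mathcal E_k(f)$.

In case (c) take the first admissible pair $(i,j)$, and replace $s_i$ by a point drawn from $\gamma$ conditioned on $W_j$. By (13), the energy falls by at least $\eta_j|w|-2R^2\ge ck$. Summing over the $kn$ pairs, the image is at most $Cke^{-ck}\mu|_{\mathcal X_k}$.

For the cost in case (c), fix $(i,j)$ and all components except the $i$th. Let $E^*$ be the supremum of $E$ as that component ranges over $O_j$. If $s$ uses the pair $(i,j)$ and $|w(s)|\le r$, then (13) gives $s_i\in O_j$ and $E(s)\ge E^*-hr-2R^2$. By (A1) and (4) on $O_j$, this pair costs at most $Ce^{hr}\int_{\mathcal X_k}|\nabla_if|^2d\mu$. The sum over all pairs is at most $Ce^{hr}\mathcal E_k(f)$.

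Thus (7) holds for large $k_0$, and (8) holds on $\{k\le K,\ |w|\le r\}$ with $M=CK^\ell e^{hr}$. Conclude as in (11) and (12), with $h$ in place of $R$, and let $h\downarrow D$. $\square$

## 5. Lower bounds and the exact rate

Let $v$ be exterior, so that the convex cone $\mathcal C=[0,\infty)\cdot\operatorname{conv}v(G)$ is closed. Take finitely many nonempty closed proper subsets $U_i\subset G$ and weights $\alpha_i>0$, and put

$$Q=\sum_i\alpha_i\operatorname{conv}v(U_i).$$

Let $z$ be the point of the closed convex set $Q+\mathcal C$ nearest to the origin. It is nonzero; put $u=z/|z|$. We call $(U_i,\alpha_i)$ a *cage* if $z\notin Q$. Its *height* is

$$\min_i\Big(\min_{\partial U_i}\varphi_u-\min_{U_i}\varphi_u\Big).$$

The condition $z\notin Q$ says that targets confined to the sets $U_i$ have lower energy when further targets are placed after them.

**Theorem 3.** *Assume (A1) and (A2). If an exterior template has a cage of height $h_0>0$, then for every $s$,*

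$$\liminf_{t\to\infty}\frac{\log\delta_s(t)}{\log^2t}\ge-\frac{\sigma^2}{2h_0^2}.$$

**Proof.** Scale the weights so that $z=u$. By the nearest point property,

$$|x|^2\ge1+|x-u|^2\qquad\text{for }x\in Q+\mathcal C.\tag{14}$$

Let $m_i=\min_{U_i}\varphi_u$ and fix $0<h<h_0$. Take a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $(-\infty,h]$ and vanishes in a neighbourhood of $[h_0,\infty)$. Then $\chi_i=1_{U_i}\psi(\varphi_u-m_i)$ is smooth on $G$.

For large $r$ put $n=\sum_i\lfloor\alpha_ir\rfloor$. Give each position $j\le n$ a label $i(j)$, using the label $i$ exactly $\lfloor\alpha_ir\rfloor$ times. Define

$$f(s)=1_{\{k(s)\ge n\}}\prod_{j\le n}\chi_{i(j)}(s_j).$$

This function vanishes outside $F=\{k\ge n,\ s_j\in U_{i(j)}\text{ for all }j\le n\}$.

*Mass of $f$.* Write $u=\sum\alpha_iq_i+q$ with $q_i\in\operatorname{conv}v(U_i)$ and $q\in\mathcal C$. The point $u$ minimizes $\langle u,\cdot\rangle$ on $Q+\mathcal C$. So each $q_i$ is a convex combination of the images of finitely many minimizers of $\varphi_u$ on $U_i$. These minimizers are interior points of $U_i$, and $\chi_i=1$ near them.

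Multiply the coefficients in this representation by $r$ and round them to integers, keeping the total $\lfloor\alpha_ir\rfloor$ for label $i$. This produces a scene with $n\le k\le Cr$ and $|w-ru|\le C$, whose first $n$ components are such minimizers. Moving every component by at most $1/r$ keeps $f=1$ and changes $w$ by a bounded amount. Since $p_ke^{-\Psi}\ge e^{-Ck\log k}$,

$$\mu(f^2)\ge\exp\{-r^2/2-Cr\log r\}.\tag{15}$$

*Dirichlet form of $f$.* Fix $\eta>0$ with $\eta<\operatorname{dist}(u,Q)$ and $h':=h-(2+2R)\eta>0$. Let $F_\eta=F\cap\{|w/r-u|>\eta\}$. On $F$, the point $w/r$ is within $C/r$ of $Q+\mathcal C$. Since $\nu$ is a probability, (14) gives, for large $r$,

$$\mu(F_\eta)\le\exp\{-r^2/2-\eta^2r^2/4\}.\tag{16}$$

The difference $f(s)-f(\tilde s)$ is nonzero only on $F\cap\mathcal X_n$. There $w/r$ is within $C/r$ of $Q$, so $F\cap\mathcal X_n\subset F_\eta$ for large $r$. Also $|\nabla f|^2\le Cr$. Thus the jump terms and the gradient terms on $F_\eta$ together contribute at most $Cr\mu(F_\eta)$.

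Now let $s\in F\setminus F_\eta$ with $\nabla_jf(s)\ne0$, and put $i=i(j)$. Then $\varphi_u(s_j)\ge m_i+h$. Fix a ball in $U_i$ on which $\varphi_u\le m_i+\eta$, and let $s'$ be $s$ with $s_j$ replaced by any point $x$ of this ball. As $\chi_i(x)=1$, we have $|\nabla_jf(s)|\le Cf(s')$. Moreover

$$E(s)-E(s')\ge\langle w(s),v(s_j)-v(x)\rangle-2R^2\ge r(h-\eta-2R\eta)-2R^2.$$

Averaging over $x$ and using (A1),

$$\int_{F\setminus F_\eta}|\nabla_jf|^2d\mu\le Ce^{-(h'+\eta)r}\mu(f^2).$$

Summing over $j\le n$ and using (15) and (16), we obtain for large $r$

$$\mathcal E(f)\le Cre^{-(h'+\eta)r}\mu(f^2).\tag{17}$$

*Conclusion.* Take $r=(\log t)/h'$, so that $t\mathcal E(f)=o(\mu(f^2))$ by (17). For the stationary process, the spectral theorem gives

$$\mathbb E_\mu\big(f(X(t))-f(X(0))\big)^2=2\langle f,f-P_tf\rangle_\mu\le2t\mathcal E(f).\tag{18}$$

For the initial state $s$ it follows that

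$$P_{t+1}(f^2)(s)=\mathbb E_\mu\big[g_s(X(0))f(X(t))^2\big]\le2\mu(g_sf^2)+4\|g_s\|_\infty\,t\mathcal E(f).$$

The function $f$ vanishes on $\{k<n\}$, and $n\to\infty$. By Lemma 1, both terms on the right are $o(\mu(f^2))$. Hence $\delta_s(t+1)\ge\mu(f^2)/2$ for large $t$. Insert (15), and then let $\eta\downarrow0$ and $h\uparrow h_0$. $\square$

It remains to compare cages with traps. Call an exterior template *regular* if no unit vector $u$ with $\min\varphi_u=0$ is a nonnegative combination of vectors $v(a)$, where the points $a$ are local minimizers of $\varphi_u$ with $\varphi_u(a)>0$.

**Theorem 4.** *There is a residual set $\mathcal R\subset C^\infty(G,\mathbb R^d)$, containing all interior templates and all regular exterior templates, with the following property. For $v\in\mathcal R$, the limit (2) holds for every $y$, every $\sigma>0$, every prior satisfying (A1) and (A2), and every initial state.*

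**Proof.** Interior templates have $D=0$, and they satisfy (2) by Theorem 1. For exterior $v$, let $D_-(v)$ be the supremum of the heights of its cages, or zero if there is no cage. Theorems 2 and 3 show that $D_-\le D$, and that (2) holds whenever $D_-=D$. Let $\mathcal R$ consist of the interior templates and the exterior templates with $D_-=D$.

*1. From a trap to a cage.* Let $u=\sum\alpha_iv(a_i)$ be an $h$-trap. Keep only the indices with $\alpha_i\varphi_u(a_i)>0$; the other terms lie in $\mathcal C$. For each retained index, let $U_i$ be the closure of the component of $\{\varphi_u<\varphi_u(a_i)+h\}$ containing $a_i$. Stability gives $\min_{U_i}\varphi_u=\varphi_u(a_i)>0$, so $U_i\ne G$. On $\partial U_i$ we have $\varphi_u=\varphi_u(a_i)+h$.

Now $u\in Q+\mathcal C$, and $\langle u,\cdot\rangle\ge\sum\alpha_i\varphi_u(a_i)=1$ on that set. So its nearest point is $z=u$, and we have a cage of height $h$ unless $u\in Q$.

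If $u\in Q$, then $u$ is a nonnegative combination of images of minimizers of $\varphi_u$ on the sets $U_i$. These are local minimizers on $G$ with positive value. A regular template excludes this, and therefore has $D_-=D$.

*2. $D_-$ is lower semicontinuous.* The exterior templates form an open set. Near a given one, the bound $\langle e,v\rangle\ge c_0>0$ holds with fixed $e$ and $c_0$. For fixed $(U_i,\alpha_i)$, the point $z$ is therefore also the nearest point of $Q+[0,C]\cdot\operatorname{conv}v(G)$, with $C$ locally constant in $v$. This compact convex set varies continuously with $v$ in the Hausdorff metric, and hence so does $z$. A cage thus remains a cage under small perturbations, and its height varies continuously.

*3. $D$ is upper semicontinuous.* Suppose $v_n\to v$, with $v$ exterior, and that each $v_n$ has an $h$-trap. By Carathéodory's theorem for cones, each trap can be written with $d$ points. Pairing with $e$ shows that the coefficients are bounded. Pass to a subsequence along which the traps, points and coefficients converge. Failure of $h$-stability is an open condition on $(v,u,a)$, so the limit is an $h$-trap for $v$. Since an $h$-trap is also a trap for every smaller positive height, upper semicontinuity follows.

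*4. Density.* By steps 2 and 3, the set $\mathcal R_j=\{v\text{ exterior}:D-D_-<1/j\}$ is open. We show that it is dense among the exterior templates. If $D(v)=0$, then $v\in\mathcal R_j$. Otherwise take an $h$-trap $u$ with $h>D(v)-1/j$, and construct $(U_i,\alpha_i)$ as in step 1. If $u\notin Q$, again $v\in\mathcal R_j$.

Suppose $u\in Q$. Choose $x_0$ with $\varphi_u(x_0)=0$; it lies in no $U_i$. Let $\psi$ be a smooth function on $G$ that vanishes on all the $U_i$ and has $\psi(x_0)=1$. Put $v_\eta=v-\eta\psi u$ for small $\eta>0$.

This perturbation leaves $Q$ unchanged, and $\operatorname{dist}(0,Q)=1$. On the other hand $\langle u,v_\eta(x_0)\rangle=-\eta$, so $|u+\tau v_\eta(x_0)|<1$ for small $\tau>0$. Hence $(U_i,\alpha_i)$ is a cage for $v_\eta$. Its height tends to $h$ as $\eta\to0$, by the continuity of $z$. Together with step 3, this gives $v_\eta\in\mathcal R_j$ for small $\eta$.

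*5. Conclusion.* Let $\mathcal I$ be the open set of templates for which $\operatorname{conv}v(G)$ is a neighbourhood of $0$ in $\mathbb R^d$. If a smooth map $v$ is not in $\mathcal I$, there is a unit vector $e$ with $\langle e,v\rangle\ge0$, and $v+\eta e$ is exterior for all $\eta>0$. Thus each $\mathcal I\cup\mathcal R_j$ is open and dense in $C^\infty(G,\mathbb R^d)$. Their intersection is contained in $\mathcal R$. $\square$

## 6. Examples

We first show that (1) is optimal. Let $g(x)=(3-\operatorname{tr}x)/4$, the squared sine of half the rotation angle. It maps $G$ onto $[0,1]$. For $0<\varepsilon<1$ consider the two-pixel template

$$v=\big((1-g)(\varepsilon+4g),\ \varepsilon(1-2g)\big).$$

**Corollary 2.** *For this template, any data, any prior satisfying (A1) and (A2), and any initial state,*

$$\lim_{t\to\infty}\frac{\log\delta_s(t)}{\log^2t}=-\frac{\sigma^2}{2(1-\varepsilon/4)^4}.$$

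*Since $R\to1$ as $\varepsilon\to0$, the factor $1/2$ in (1) cannot be increased.*

**Proof.** Put $u_1=(1,0)$ and $u_2=(1,-1)/\sqrt2$. Then

$$\varphi_{u_1}=(1-g)(\varepsilon+4g),\qquad\varphi_{u_2}=g\big(\varepsilon+4(1-g)\big)/\sqrt2.$$

These functions are nonnegative and have no common zero, so $v$ is exterior. The cone $\mathcal C$ is generated by the values $(\varepsilon,\varepsilon)$ at $g=0$ and $(0,-\varepsilon)$ at $g=1$. Its dual cone is generated by $u_1$ and $u_2$. Hence these are the only unit vectors with $\min\varphi_u=0$.

Both functions are strictly concave in $g$, so their local minimizers have $g\in\{0,1\}$. Those with positive value have image $(\varepsilon,\varepsilon)$ for $u_1$, and $(0,-\varepsilon)$ for $u_2$. Neither image is parallel to the corresponding $u_i$, so $v$ is regular.

The maximum of $\varphi_{u_1}$ is $(1+\varepsilon/4)^2$. The identity is therefore $h$-stable for $u_1$ exactly when

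$$h\le(1+\varepsilon/4)^2-\varepsilon=(1-\varepsilon/4)^2.$$

Points with $g=1$ are global minimizers of $\varphi_{u_1}$, and $\varepsilon u_1=(\varepsilon,\varepsilon)+(0,-\varepsilon)$. Thus $u_1$ is an $h$-trap exactly for these $h$. The barrier for $u_2$ is smaller by a factor $\sqrt2$. So $D=(1-\varepsilon/4)^2$, and Theorem 4 applies. $\square$

Slow convergence requires that images of different poses can partly cancel, as they can for coherent or background-subtracted signals. When they do, the diffusion is essential for (1).

**Proposition 1.** *Assume (A1) and (A2).*

1. *If $\langle v(x),v(x')\rangle\ge0$ for all $x,x'$, for instance if all pixel values are nonnegative, then $\delta_s(t)\le C_se^{-ct}$.*
2. *Otherwise, the process with the same jumps and no diffusion, started at $\emptyset$, is at total variation distance at least $t^{-\kappa}$ from $\mu$, for some $\kappa<\infty$ and all large $t$. If $v$ is interior, this holds for every $\kappa>0$.*

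**Proof.** 1. Let $s'$ be an initial segment of $s$. Let $S'$ and $V$ be the sums of the images of its targets and of the remaining targets. Then

$$2E(s)=2E(s')+2\langle S',V\rangle+|V-y|^2-|y|^2\ge2E(s')-|y|^2.$$

Write $f(s)-f(\emptyset)$ as the sum of the increments obtained by repeatedly deleting the last target. By this inequality and (5), the increment that follows $j$ deletions has squared $L^2(\mu)$ norm at most $C\theta^j\mathcal E(f)$. Minkowski's inequality gives $\operatorname{Var}_\mu f\le C\mathcal E(f)$. The claim follows from Lemma 1.

2. There are $a\in G$ and a finite nonnegative combination $q$ of images such that $\rho_0:=|v(a)+q|<|v(a)|$. If $v$ is interior, we can arrange $\rho_0=0$. Choose a ball $U$ about $a$ with $\rho_1:=\operatorname{dist}(0,\operatorname{conv}v(U))>\rho_0$.

Let $f$ be the indicator of $\{k\ge n,\ s_1,\dots,s_n\in U\}$. The jump part of $\mathcal E(f)$ is at most $\mu(f1_{\mathcal X_n})\le e^{-\rho_1^2n^2/2+Cn}$. The argument for (15) gives $\mu(f)\ge e^{-\rho_0^2n^2/2-Cn\log n}$.

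Take $n=\lceil(4\log t/(\rho_1^2-\rho_0^2))^{1/2}\rceil$. Apply (18) to the pure jump process, restricting the expectation to the event $X(0)=\emptyset$, which has positive probability. This shows that the expectation of $f$ at time $t$, starting from $\emptyset$, is $o(\mu(f))$. The distance is therefore at least $\mu(f)/2\ge t^{-2\rho_0^2/(\rho_1^2-\rho_0^2)-o(1)}$. $\square$

For an interior template and a geometric number of independent targets, the jumps alone thus converge more slowly than every power of $t$. By Theorem 1, adding the diffusion makes the convergence exponential.

## 7. Conclusion

For the additive Gaussian model with one smooth template and a prior satisfying (A1) and (A2), the ergodic theorem of Srivastava et al. (2002) holds with the optimal universal rate (1) and with a central limit theorem. For generic templates, the exact rate (2) is determined by the noise level and the geometry of the template.

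Their qualitative theorem also covers other posteriors and other jump rules, for which we make no claim. Our results concern the continuous-time process as $t\to\infty$, and the lower-order terms depend on the data, the prior and $d$. We do not know whether the limit in (2) exists for every template outside $\mathcal R$.

## Appendix A. Proof of Lemma 1

Let $s\in\mathcal X_k$, and let $\xi_0,\xi_1,\dots$ be the waiting times of the clock in Algorithm 1. Put

$$\tau_i=e^{-(i+1)^3},\qquad n=\min\{i:\xi_i>\tau_i\},\qquad\zeta=\xi_0+\dots+\xi_{n-1}+\tau_n.$$

Then $\zeta$ is a stopping time of the clock, and $\tau_n\le\zeta<1$. Also

$$\Pr\{n\ge l\}\le\prod_{i<l}\Lambda\tau_i\le\Lambda^le^{-l^4/4}.\tag{19}$$

On $\mathcal X_j$ the function $H=E+\Psi$ satisfies $|H|+|\Delta_\gamma H|\le C(j+1)^2$. The diffusion semigroup on this subspace is

$$f\mapsto e^{H/2}e^{\tau(\Delta_\gamma-V)}\big(e^{-H/2}f\big),\qquad V=\tfrac14|\nabla H|^2-\tfrac12\Delta_\gamma H.$$

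By the Feynman–Kac formula, for $\tau\le1$ its kernel is at most $e^{C(j+1)^2}$ times the product heat kernel. The transition at a ring is bounded by the sum of three kernels: stay, delete the last component, and append a point with law $\gamma$.

Condition on the clock up to time $\zeta$. The law of $X(\zeta)$ is then at most $e^{C_k(n+1)^3}$ times a sum of at most $3^n$ product measures, each on some $\mathcal X_j$ with $j\le k+n$. In each product, a component born after time zero has law $\gamma$. A surviving original component has followed the heat flow for time $\zeta\ge\tau_n$, so its density is at most $C\tau_n^{-3/2}$. There are at most $k$ original components.

Finally, $\gamma^j\le e^{C(j+1)^2}\mu$ on $\mathcal X_j$, by (A1) and (A2). Therefore the conditional $\mu$-density of $X(\zeta)$ at $s'$ is at most

$$e^{C_k(n+1)^3}\,1_{\{k(s')\le k+n\}}.$$

By reversibility, the conditional density of $X(1)$ is obtained by applying $P_{1-\zeta}$ to the density of $X(\zeta)$. Going from $\mathcal X_j$ to a scene with at most $k+n$ targets takes at least $j-k-n$ rings. If $\Pi$ is a Poisson variable with mean $\Lambda$, then (19) gives

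$$\sup_{\mathcal X_j}g_s\le\sum_{l\ge0}\Lambda^le^{-l^4/4+C_k(l+1)^3}\Pr\{\Pi\ge j-k-l\}.$$

The right side is bounded in $j$, and tends to zero by dominated convergence. $\square$

## Appendix B. Proof of Lemma 4

Write $S=\sum_{i\le k}v(s_i)$ and $S_J=\sum_{i\in J}v(s_i)$. We construct a random $m$-subset $J$ for which $S_J$ has the same mean as under the uniform law, but has variance $o(m)$.

Choose uniformly at random disjoint blocks $J_{ja}\subset\{1,\dots,k\}$ of size $N$, indexed by $1\le j\le N^2$ and $1\le a\le N$. Together they contain $N^4$ indices. Put $V_{ja}=S_{J_{ja}}$ and $\bar V=N^{-1}\sum_{j,a}V_{ja}$. Sampling without replacement has no larger variance than sampling with replacement, so

$$\mathbb E\bar V=\frac mkS,\qquad\mathbb E|\bar V-\mathbb E\bar V|^2\le N^2R^2.$$

Given the blocks, consider the polytope

$$\Big\{(x_{ja}):\ x_{ja}\ge0,\quad\sum_ax_{ja}=1\text{ for all }j,\quad\sum_{j,a}x_{ja}V_{ja}=\bar V\Big\}.$$

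It contains the point $x_{ja}=1/N$, so it has a vertex $x$. There are $N^2+d$ equality constraints, so $x$ has at most $N^2+d$ nonzero entries. Every row has at least one. Hence at most $d$ rows have more than one.

Independently for each $j$, choose $a_j$ with probabilities $(x_{ja})_a$, and let $J=\bigcup_jJ_{ja_j}$. Then $|J|=m$. Given the blocks, $S_J$ has mean $\bar V$ and variance at most $d(NR)^2$, because at most $d$ of the choices are random. Therefore

$$\mathbb E\,E(s\setminus J)\le\tfrac12\Big|\Big(1-\frac mk\Big)S-y\Big|^2+\tfrac12(d+1)N^2R^2\le E(s)+\tfrac12|y|^2+\tfrac12(d+1)N^2R^2,$$

where the last step uses convexity.

For each of the $N^{N^2}$ fixed sequences $(a_j)$, the set $\bigcup_jJ_{ja_j}$ is a uniform $m$-subset. The law of $J$ is thus at most $N^{N^2}$ times the uniform law. By Jensen's inequality,

$$z(s)\ge N^{-N^2}\,\mathbb E\,e^{E(s)-E(s\setminus J)}\ge N^{-N^2}e^{E(s)-\mathbb E\,E(s\setminus J)}\ge z_N.\qquad\square$$

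## References

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2022. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. Ann. Statist. 50, 3592–3618.

Bárány, I., Grinberg, V.S., 1981. On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. 41, 1–9.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Appl. Math. 3, 1–8.

Bhattacharya, R.N., 1982. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. Z. Wahrsch. Verw. Gebiete 60, 185–201.

Diaconis, P., Stroock, D., 1991. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab. 1, 36–61.

Geyer, C.J., Møller, J., 1994. Simulation procedures and likelihood inference for spatial point processes. Scand. J. Statist. 21, 359–373.

Green, P.J., 1995. Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. Biometrika 82, 711–732.

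Grenander, U., Miller, M.I., 1994. Representations of knowledge in complex systems. J. Roy. Statist. Soc. B 56, 549–603.

Hajek, B., 1988. Cooling schedules for optimal annealing. Math. Oper. Res. 13, 311–329.

Holley, R.A., Kusuoka, S., Stroock, D.W., 1989. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal. 83, 333–347.

Lavancier, F., Le Guével, R., Manent, E., 2025. Feller and ergodic properties of jump–move processes with applications to interacting particle systems. Adv. Appl. Probab. 57, 65–100.

Li, L., Liu, J.-G., Luo, X., 2026. Some transdimensional Langevin dynamics for grand canonical ensemble. arXiv:2612.25219.

Preston, C., 1975. Spatial birth-and-death processes. Bull. Inst. Internat. Statist. 46, 371–391.

Qin, Q., 2023. Geometric ergodicity of trans-dimensional Markov chain Monte Carlo algorithms. arXiv:2308.00139.

Roberts, G.O., Rosenthal, J.S., 2006. Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. Ann. Appl. Probab. 16, 2123–2139.

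Röckner, M., Wang, F.-Y., 2001. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. 185, 564–603.

Srivastava, A., Grenander, U., Jensen, G.R., Miller, M.I., 2002. Jump–diffusion Markov processes on orthogonal groups for object pose estimation. J. Statist. Plann. Inference 103, 15–37.
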